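# Joint normality of many factorial effects under complete randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference after imperfect screening depends on the joint law of all the estimates that the screening step inspects. We determine when this law is Gaussian in a completely randomized $2^K$ experiment with $N$ units, bounded outcomes and comparable group sizes. Let $r$ be the largest number of ways to write one factorial contrast as a product of three candidate contrasts. After adding Gaussian noise of vanishing relative variance, the estimates are asymptotically normal in total variation, uniformly over populations, if and only if $r=o(N)$.

We then remove the noise, assuming equal group sizes, nondegenerate variances, a bound on the interaction order, and either integer outcomes or constant effects. The whole vector of estimates can be coupled with a Gaussian vector to within $o_{\mathbb P}(1)$ standard errors in Euclidean norm. With bounded replication and all effects up to order $\rho K$, both results have the sharp threshold $\rho^\star\approx0.126$. The dimension there is about $N^{0.547}$, beyond the $\sqrt N$ limit of general coupling theorems. Above the threshold, a post-selection interval that is exact in the Gaussian model can have coverage tending to zero.

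**Keywords:** design-based inference; factorial design; Gaussian coupling; heredity; post-selection inference; total variation

## 1 Introduction

### 1.1 Motivation and our contribution

Factorial experiments with many factors have few units per arm, so their analysis usually begins by discarding effects. The manuscript *Forward screening in factorial experiments*, cited below as [FS], justifies this practice by randomization alone. Its inference results require the selected model to equal a fixed model with probability tending to one. A univariate central limit theorem then suffices.

This requirement can fail as soon as one effect is close to the selection threshold. Many remedies exist for Gaussian data, but [FS, Section 6] points out that their validity under complete randomization is not understood. They use the joint law of all candidate estimates, often through nonconvex events. We therefore ask how large a factorial model can be before randomization stops justifying normal theory.

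We give three results, all for bounded outcomes and nearly uniform designs.

First, Theorem 1 gives a necessary and sufficient condition for uniform normal approximation in total variation, after a vanishing Gaussian perturbation. The condition counts products of three contrasts. It involves no sparsity, minimal effect size or gap between arms.

Second, Theorem 2 couples the unperturbed estimates with a Gaussian vector. It covers uniform designs with nondegenerate variances and integer outcomes or constant effects, under a bound on the interaction order. Discreteness obstructs such couplings beyond dimension $\sqrt N$ in general. We pass this barrier by using the arithmetic of factorial contrasts, and Corollary 1 locates the exact threshold on the interaction order.

Third, Theorem 3 draws the consequences for inference. When the condition holds, the design is uniform and replicated, and the covariance is asymptotically spherical, every post-selection interval valid in the Gaussian sequence model has a valid randomization-based version. When the count of triples is too large, one such interval fails completely.

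### 1.2 Literature review

Hoeffding (1951) proved the combinatorial central limit theorem, and Li and Ding (2017) developed its fixed-dimensional forms for experiments. Shi and Ding (2022) gave Berry–Esseen bounds that allow many arms. Such bounds underlie [FS], which appears to be an early version of Shi, Wang and Ding (2025).

Consider a sum of $N$ independent vectors in $\mathbb R^s$, each of norm about $(s/N)^{1/2}$. The best general Euclidean couplings have error of order $s/\sqrt N$, in some versions up to logarithms (Zhai, 2018; Eldan et al., 2020; Bonis, 2020). Zhai's lattice example shows that this order cannot be improved in general. Ling (2026) and Zhilova (2026) obtained recent bounds over convex sets for independent sums. Rectangles allow much larger dimensions (Chernozhukov et al., 2026), but do not cover arbitrary selection rules. Rasines and Young (2023) justified a randomized post-selection method for independent errors and convex selection events, under conditions implying $s^3=o(N)$. We know of no earlier sharp criterion for factorial estimates.

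Several ideas in the proofs have precedents.

- Replacement against a Gaussian component, with Frobenius norms of third moments, appears in Zhilova (2020). Random swaps that create a Gaussian component appear in Zhilova (2026).
- Kuperberg et al. (2017) used local integer relations to prove a lattice limit theorem for independent summands, when $N$ exceeds a large power of $s$.
- Barvinok and Hartigan (2012) used log-concavity to localize Fourier integrals.
- Our Lemma 3 is an integer-valued variant of the Kindler–Safra theorem. Its rounding of derivatives follows an idea in Keller and Klein (2020).
- Our lower bound uses a cubic statistic, like the signed triangles of Bubeck et al. (2016).

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\mathrm{TV}$ for total variation distance. The product $a\cdot b=\sum_ka_kb_k$ is bilinear, also for complex vectors. Symmetric difference is $\triangle$, and $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$. Positive constants $c,C$ depend only on the constants in the stated conditions. Limits are taken as $N\to\infty$, and every other object may depend on $N$.

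## 2 Factorial experiment setup

There are $Q=2^K$ arms $\boldsymbol z\in\{0,1\}^K$. Unit $i$ has fixed potential outcomes $Y_i(\boldsymbol z)$, with population mean $\overline Y(\boldsymbol z)$ and variance $S(\boldsymbol z,\boldsymbol z)$, using divisor $N-1$. Complete randomization assigns $N(\boldsymbol z)\ge1$ units to arm $\boldsymbol z$. The sample mean in that arm is $\widehat Y(\boldsymbol z)$.

For $\mathcal K\subset\{1,\dots,K\}$, define

$$g_{\mathcal K}(\boldsymbol z)=\prod_{k\in\mathcal K}(2z_k-1),\qquad \tau_{\mathcal K}=\frac1Q\sum_{\boldsymbol z}g_{\mathcal K}(\boldsymbol z)\overline Y(\boldsymbol z),\qquad \widehat\tau_{\mathcal K}=\frac1Q\sum_{\boldsymbol z}g_{\mathcal K}(\boldsymbol z)\widehat Y(\boldsymbol z).$$

Let $\mathbb M$ be a deterministic set of $s$ *candidate effects*. It contains every effect that the analysis may inspect, and need not contain all nonzero effects. Let $\tau$, $\widehat\tau$ and $g(\boldsymbol z)$ be the corresponding vectors in $\mathbb R^s$. Put

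$$W=\sqrt N(\widehat\tau-\tau),\qquad \Sigma=\mathrm{Cov}(W),\qquad W^\circ\sim\mathcal N(0,\Sigma).$$

Since $W$ is discrete, a comparison in total variation needs some smoothing. With an independent $\xi\sim\mathcal N(0,I_s)$, define

$$\Delta(\sigma)=\mathrm{TV}(W+\sigma\xi,\ W^\circ+\sigma\xi).$$

This is nonincreasing in $\sigma$.

**Definition 1** (Triple count). Let

$$r_{\mathbb M}(\mathcal L)=\bigl|\{(\mathcal A,\mathcal B,\mathcal C)\in\mathbb M^3:\ \mathcal A\triangle\mathcal B\triangle\mathcal C=\mathcal L\}\bigr|,\qquad r=\max_{\mathcal L}r_{\mathbb M}(\mathcal L).$$

Thus $r_{\mathbb M}(\mathcal L)$ counts the factorizations $g_{\mathcal L}=g_{\mathcal A}g_{\mathcal B}g_{\mathcal C}$. Two members of a triple determine the third. The counts sum to $s^3$, and each $\mathcal L\in\mathbb M$ has the triples $(\mathcal L,\mathcal A,\mathcal A)$. Hence

$$\max\{s,\ s^3/N\}\le r\le s^2.\tag{2.1}$$

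## 3 Motivation

**Example 1** (Inference after screening). Under a working model $\mathbb M'\subset\mathbb M$, the restricted least squares estimator of $\boldsymbol f^\top\overline Y$ in [FS] is $\theta\cdot\widehat\tau$, where $\theta_{\mathcal K}=\boldsymbol f^\top g_{\mathcal K}\,1\{\mathcal K\in\mathbb M'\}$. Screening makes $\mathbb M'$ random. Choosing the best arm makes $\boldsymbol f$ random too. Normality for each fixed $\theta$ does not describe the result.

**Example 2** (A contrast suggested by heredity). An analyst who expects large effects to interact may form, from estimates $t$,

$$\theta_{\mathcal C}(t)=\sum_{\mathcal A,\mathcal B\in\mathbb M:\ \mathcal A\triangle\mathcal B=\mathcal C}t_{\mathcal A}t_{\mathcal B},\qquad\mathcal C\in\mathbb M.\tag{3.1}$$

These are the factorial effects of the squared fitted surface, as in Tukey's (1949) test for nonadditivity. With skewed outcomes and no treatment effects, $\theta(W)\cdot W$ has $r_{\mathbb M}(\varnothing)$ terms, each with mean of order $N^{-1/2}$. Its Gaussian standard deviation has order $r_{\mathbb M}(\varnothing)^{1/2}$. This suggests a failure once $r_{\mathbb M}(\varnothing)$ reaches $N$. The next section shows that cubic statistics of this kind determine the worst case.

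## 4 Joint normality of factorial effects

### 4.1 A necessary and sufficient condition

**Condition 1** (Nearly uniform design). $cN/Q\le N(\boldsymbol z)\le CN/Q$ for all $\boldsymbol z$.

**Condition 2** (Bounded outcomes). $|Y_i(\boldsymbol z)-\overline Y(\boldsymbol z)|\le B$ for a constant $B\ge1$.

These conditions allow one unit per arm. The arm means and the dependence among a unit's potential outcomes are unrestricted.

**Theorem 1** (Triple criterion). *Assume Condition 1, and let $0<\sigma\le1$.*

*(i) Under Condition 2,*

$$\Delta(\sigma)\le C\left\{\frac1{\sigma^3}\sqrt{\frac rN}+\frac{\log N}{\sigma}\sqrt{\frac sN}\right\}.\tag{4.1}$$

*(ii) Some population with binary outcomes has $\Delta(\sigma)\ge(r-3s)/(r+CN)$.*

*Consequently, there is a sequence $\sigma_N\to0$ with $\Delta(\sigma_N)\to0$, uniformly over populations satisfying Condition 2, if and only if $r=o(N)$. One can take $\sigma_N=(r/N)^{1/12}$.*

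By (2.1), $s=o(N^{1/2})$ is always sufficient and $s=o(N^{2/3})$ is always necessary. Between these sizes, the answer depends on which effects are candidates. Strong heredity simplifies the count.

**Lemma 1.** *If $\mathbb M$ is closed under taking subsets, then $r=r_{\mathbb M}(\varnothing)$. This is the number of ordered pairs of candidate contrasts whose product is also a candidate.*

### 4.2 Coupling without added noise

The noise in Theorem 1 is small in each coordinate, but its Euclidean norm $\sigma\sqrt s$ can be large. We now reduce that norm to $o(1)$.

**Condition 3** (Uniform design and nondegeneracy). $N(\boldsymbol z)=N_0$ and $S(\boldsymbol z,\boldsymbol z)\ge c$ for all $\boldsymbol z$, and $\Sigma\succeq cI_s$.

**Condition 4** (Integer outcomes or constant effects). Either all differences $Y_i(\boldsymbol z)-Y_{i'}(\boldsymbol z)$ are integers, or none of them depends on $\boldsymbol z$.

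The first case includes binary responses and rating scales, with heterogeneous effects. The second is the classical additive model with real outcomes. In that case a uniform design has $\Sigma=S(\boldsymbol z,\boldsymbol z)I_s$ whenever $\varnothing\notin\mathbb M$.

**Theorem 2** (Gaussian coupling). *Assume Conditions 2–4, and let all candidate effects have order at most $D$. Put $\sigma_N^2=8^D(\log N)^3/N$. If*

$$r=o(N)\qquad\text{and}\qquad s\sigma_N^2\to0,\tag{4.2}$$

*then $\Delta(\sigma_N)=O\{(r/N)^{1/4}\}$. Moreover, $W$ and $W^\circ$ can be coupled so that*

$$|W-W^\circ|=O_{\mathbb P}(\sigma_N\sqrt s)=o_{\mathbb P}(1).$$

In particular,

$$\sup_{\theta\ne0}\frac{|\theta\cdot W-\theta\cdot W^\circ|}{(\theta^\top\Sigma\theta)^{1/2}}=o_{\mathbb P}(1).$$

One Gaussian vector therefore approximates every estimator in Example 1 to a vanishing fraction of its standard error. This includes estimators whose model and target were chosen from the data.

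### 4.3 Application: the largest interaction order

The forward algorithm of [FS] inspects effects up to a chosen order $D$. Let $h_2$ be the binary entropy in bits. Let $\rho^\star\approx0.1262$ be the solution in $(0,1/2)$ of

$$h_2(3\rho/2)+(3\rho/2)\log_23=1.\tag{4.3}$$

**Corollary 1** (Sharp threshold). *Consider a uniform design with $K\to\infty$ and $\log N_0=o(K)$. Let $\mathbb M=\{\mathcal K:1\le|\mathcal K|\le D\}$, where $D/K\to\rho$.*

*(i) If $\rho<\rho^\star$, then (4.2) holds. Thus the normal approximation of Theorem 1 holds under Condition 2, and the coupling of Theorem 2 holds under Conditions 2–4.*

*(ii) If $\rho>\rho^\star$, there are binary populations with no treatment effects, satisfying Conditions 2–4, for which $\Delta(1)\to1$. Under every coupling, $|W-W^\circ|\to\infty$ in probability.*

At the threshold, $s=N^{h_2(\rho^\star)+o(1)}$ with $h_2(\rho^\star)\approx0.547$.

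## 5 Inference under imperfect screening

Suppose $r=o(N)$. Take $\sigma_N$ from Theorem 1, or from Theorem 2 when it applies, and set

$$\widetilde\tau=\widehat\tau+\sigma_N\xi/\sqrt N.$$

Every event determined by $\widetilde\tau$ has, up to a uniform $o(1)$, its probability under $\mathcal N\{\tau,(\Sigma+\sigma_N^2I_s)/N\}$. This covers the selection of any model and the coverage of any interval, whatever the effect sizes.

To implement an interval we must also deal with $\Sigma$. Call a procedure *Gaussian-valid* if it has the following property. Given $(t,v')$, it selects a function of $\tau$ and reports an interval. The interval covers the selected value with probability at least $1-\alpha$ whenever $t\sim\mathcal N(\tau,v'I_s/N)$. Examples include the methods of Lee et al. (2016) and Andrews et al. (2024).

Another example is the method of Rasines and Young (2023). It draws $\xi'\sim\mathcal N(0,I_s)$, forms $t^\pm=t\pm(v'/N)^{1/2}\xi'$, and chooses $\theta$ from $t^+$. With $q_\alpha$ the $1-\alpha/2$ standard normal quantile, its interval for $\theta\cdot\tau$ is

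$$\theta\cdot t^-\pm q_\alpha(2v'/N)^{1/2}|\theta|.\tag{5.1}$$

Let $v=Q^{-1}\sum_{\boldsymbol z}S(\boldsymbol z,\boldsymbol z)$, and let $\widehat v$ be the average of the within-arm sample variances. With an independent $\xi_0\sim\mathcal N(0,1)$, put $\widetilde v=\widehat v+\sigma_N^2+(Ns)^{-1/4}\xi_0$.

**Theorem 3** (Post-selection inference). *Consider a uniform design with $N_0\ge2$.*

*(i) Assume Condition 2, $r=o(N)$, $v\ge c$ and $\|\Sigma-vI_s\|_F\to0$. Every Gaussian-valid procedure applied to $(\widetilde\tau,\widetilde v)$ has coverage at least $1-\alpha-o(1)$.*

*(ii) Assume $\varnothing\notin\mathbb M$ and $r_{\mathbb M}(\varnothing)/N\to\infty$. Take $t=\widehat\tau+\sigma\xi/\sqrt N$ with $0\le\sigma\le1$, and $v'=v+\sigma^2$. There are binary populations with no treatment effects for which (5.1), with $\theta=\theta(t^+)$ from (3.1), has coverage tending to zero.*

In a uniform design,

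$$\Sigma=Q^{-1}\sum_{\boldsymbol z}S(\boldsymbol z,\boldsymbol z)g(\boldsymbol z)g(\boldsymbol z)^\top-S_\tau,$$

where $S_\tau$ is the covariance of the unit-level effects and $\operatorname{tr}S_\tau\le v$. The covariance condition in (i) therefore holds if the arms have equal variances and $\|S_\tau\|_{\rm op}\to0$. This includes constant effects when $\varnothing\notin\mathbb M$, in which case the grand mean is estimated without error.

## 6 Conclusion

For bounded outcomes and nearly uniform designs, the triple count decides whether randomization uniformly supports a joint Gaussian approximation.

Three limitations remain. We do not know whether Condition 4 can be removed from Theorem 2. We do not claim that the factor $8^D$ is optimal, although it does not affect Corollary 1. Finally, $S_\tau$ is not identified under general heterogeneity. Our results reduce that case to a Gaussian problem with unknown covariance, but do not solve the latter.

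## References

[FS] *Forward screening in factorial experiments.* Manuscript.

Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics*, 139.

Bardet, J.-B., Gozlan, N., Malrieu, F., and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*, 24.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics*, 14.

Barvinok, A. and Hartigan, J. A. (2012). An asymptotic formula for the number of non-negative integer matrices with prescribed row and column sums. *Transactions of the AMS*, 364.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20.

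Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, 178.

Bubeck, S., Ding, J., Eldan, R., and Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Devroye, L., Mehrabian, A., and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics*, 22.

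Keller, N. and Klein, O. (2020). A structure theorem for almost low-degree functions on the slice. *Israel Journal of Mathematics*, 240.

Kuperberg, G., Lovett, S., and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. *Geometric and Functional Analysis*, 27.

Lee, J. D., Sun, D. L., Sun, Y., and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112.

Ling, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, 110.

Shi, L. and Ding, P. (2022). Berry–Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.

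Shi, L., Wang, J., and Ding, P. (2025). Forward selection and post-selection inference in factorial designs. *Annals of Statistics*, 53.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81.

Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics*, 5.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170.

Zhilova, M. (2020). New Edgeworth-type expansions with finite sample guarantees. arXiv:2006.03959.

Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.

## A General results on Gaussian replacement

Assume Conditions 1 and 2, and write $\varepsilon=s/N$. List $N$ *slots* $\boldsymbol z_1,\dots,\boldsymbol z_N$, with arm $\boldsymbol z$ repeated $N(\boldsymbol z)$ times. Define

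$$\omega_j=\frac{N}{QN(\boldsymbol z_j)},\qquad a_j=\frac{g(\boldsymbol z_j)}{\sqrt N},\qquad y_{ji}=\omega_j\{Y_i(\boldsymbol z_j)-\overline Y(\boldsymbol z_j)\},$$

$$\beta_i=\frac1N\sum_jy_{ji}a_j,\qquad x_{ji}=y_{ji}a_j-\beta_i,\qquad V_j=\frac1N\sum_ix_{ji}x_{ji}^\top.$$

All rows and columns of $(x_{ji})$ sum to zero. Orthogonality of the contrasts gives

$$\sum_ja_ja_j^\top\preceq CI_s,\qquad|\beta_i|^2\le C/N,\qquad|x_{ji}|^2\le C\varepsilon.\tag{A.1}$$

Let $(j_t)$ and $(i_t)$ be independent uniform orderings of the slots and units. Then $W$ has the law of $\sum_tx_{j_ti_t}$, and the permutation variance formula gives $\sum_jV_j=(1-1/N)\Sigma$. With independent $\gamma_j\sim\mathcal N(0,V_j)$, put

$$H_m=\sum_{t\le m}x_{j_ti_t}+\sum_{t>m}\gamma_{j_t}.$$

Thus $H_0$ is Gaussian and $H_N$ has the law of $W$.

We use the isometry of Bargmann (1961). For an entire function $F$ on $\mathbb C^s$, let

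$$\|F\|^2=\pi^{-s}\int|F(\zeta)|^2e^{-|\zeta|^2}d\zeta.$$

If $\mathbb Ef(\xi)^2<\infty$, then

$$\mathbb Ef(\xi)^2=\bigl\|\zeta\mapsto\mathbb E\{f(\xi)e^{\zeta\cdot\xi-\zeta\cdot\zeta/2}\}\bigr\|^2.\tag{A.2}$$

Homogeneous polynomials of different degrees are orthogonal in this norm. A tensor $T$ of order $k$ satisfies $\|T(\zeta,\dots,\zeta)\|\le\sqrt{k!}\,\|T\|_F$, with equality if $T$ is symmetric. Hence composition with a linear contraction cannot increase the norm.

For a set $\mathcal J$ of slots and a set $\mathcal I$ of units, both of size $n$, define

$$\delta_\sigma(\mathcal J,\mathcal I)=\sup_{\Omega\succeq\sigma^2I_s}\mathrm{TV}\Bigl\{\mathcal N(0,\Omega),\ \frac1{n^2}\sum_{j\in\mathcal J,\,i\in\mathcal I}\mathcal N(x_{ji},\Omega-V_j)\Bigr\}.$$

**Lemma 2.** *Let $\sigma\le1$ and $\varepsilon\le c\sigma^2$, with $c$ sufficiently small. If $\mathcal J_n,\mathcal I_n$ are independent uniform subsets of size $n$, then $\sum_{n=1}^N\mathbb E\delta_\sigma(\mathcal J_n,\mathcal I_n)$ is at most the right side of (4.1).*

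*Proof.* Put

$$F_{ji}(\zeta)=\exp\left\{\frac{x_{ji}\cdot\zeta}{\sigma}-\frac{\zeta^\top V_j\zeta}{2\sigma^2}\right\}-1.$$

After whitening by $\Omega^{-1/2}$, the transform in (A.2) sends the likelihood ratio minus one to the average of $F_{ji}(\sigma\Omega^{-1/2}\zeta)$. Since $\sigma\Omega^{-1/2}$ is a contraction,

$$\delta_\sigma(\mathcal J,\mathcal I)\le\Bigl\|n^{-2}\sum_{j\in\mathcal J,\,i\in\mathcal I}F_{ji}\Bigr\|.$$

Decompose the array $F$ into its grand mean, row effects, column effects and residual. In a Hilbert space, the mean of a simple random sample of size $n$ has variance at most $1/n$ times the population mean square. Apply this once to the row effects, once to the column effects, and twice to the residual. With a dot denoting an average, summation over $n$ gives

$$\sum_n\mathbb E\delta_\sigma\le N\|F_{\cdot\cdot}\|+2\sqrt N\Bigl(\max_j\|F_{j\cdot}\|+\max_i\|F_{\cdot i}\|\Bigr)+(1+\log N)\max_{j,i}\|F_{ji}\|.\tag{A.3}$$

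The degree-$k$ part of $F_{ji}$ is $\sigma^{-k}$ times a linear combination of products $\prod_{l\le k}(x_{ji_l}\cdot\zeta)$. The coefficients do not depend on $j$. Their absolute sum is at most

$$\sum_{p+2q=k}\frac1{p!\,q!\,2^q}\le\frac{2^k}{\sqrt{k!}}.$$

It therefore suffices to bound the corresponding tensors, at the cost of a factor $(2/\sigma)^k$.

Fix units $i_1,\dots,i_k$, and let $G_l$ be the Gram matrix of $(x_{ji_l})_j$. With $\circ$ denoting the entrywise product,

$$\Bigl\|\sum_jx_{ji_1}\otimes\cdots\otimes x_{ji_k}\Bigr\|_F^2\le N\|G_1\circ\cdots\circ G_k\|_{\rm op}.\tag{A.4}$$

Schur's inequality states that $\|G\circ G'\|_{\rm op}\le\|G\|_{\rm op}\max_jG'_{jj}$ for positive semidefinite matrices. By (A.1), the right side of (A.4) is thus at most $CN(C\varepsilon)^{k-1}$.

For $k\ge3$ there is a better bound. Let $P=(a_j\cdot a_l)_{j,l}$. Then

$$P^{\circ3}=N^{-3}\sum_{\mathcal L}r_{\mathbb M}(\mathcal L)\bigl(g_{\mathcal L}(\boldsymbol z_j)g_{\mathcal L}(\boldsymbol z_l)\bigr)_{j,l}\preceq\frac{rQ}{N^3}\bigl(1\{\boldsymbol z_j=\boldsymbol z_l\}\bigr)_{j,l},$$

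so $\|P^{\circ3}\|_{\rm op}\le Cr/N^2$. Also $G_l\preceq2\Lambda_lP\Lambda_l+(C/N)\mathbf1\mathbf1^\top$, where $\Lambda_l=\mathrm{diag}_j(y_{ji_l})$ is bounded. Entrywise products preserve the order between positive semidefinite matrices. Hence

$$\|G_1\circ G_2\circ G_3\|_{\rm op}\le C(r/N^2+\varepsilon/N+1/N^2)\le Cr/N^2.$$

The right side of (A.4) is therefore at most $C(r/N)(C\varepsilon)^{k-3}$.

Double centering removes degree one from $F_{j\cdot}$ and $F_{\cdot i}$. The definition of $V_j$ removes degree two from $F_{j\cdot}$, and hence from $F_{\cdot\cdot}$. Summing the geometric series gives

$$\|F_{ji}\|\le\frac{C\sqrt\varepsilon}{\sigma},\quad\|F_{j\cdot}\|\le\frac{C\varepsilon^{3/2}}{\sigma^3},\quad\|F_{\cdot i}\|\le\frac C{\sigma^2}\sqrt{\frac\varepsilon N},\quad N\|F_{\cdot\cdot}\|\le\frac C{\sigma^3}\sqrt{\frac rN}.$$

By (2.1), both $\varepsilon$ and $N\varepsilon^3$ are at most $r/N$. Substitute in (A.3). □

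## B Technical proofs

### B.1 Preliminaries

We use five known results.

**(F1)** If $p$ has degree at most $d$ on the uniform Boolean cube, then $\|p\|_3\le2^{d/2}\|p\|_2$ (Bonami, 1970).

**(F2)** Let $\pi$ be a uniform permutation and $A$ a nonempty set of permutations. Put $d(\pi,A)=\sup_{b\ge0,\,|b|\le1}\min_{\pi'\in A}\sum_tb_t1\{\pi_t\ne\pi'_t\}$. Then $\mathbb Ee^{d(\pi,A)^2/16}\le1/\mathbb P(A)$ (Talagrand, 1995, Theorem 5.1).

**(F3)** Let a probability density on a convex set be proportional to $e^{-\Psi}$, with $\nabla^2\Psi\succeq cI$. Every $L$-Lipschitz function $f$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/(2c)}$ (Bobkov and Ledoux, 2000, with Herbst's argument).

**(F4)** A Bernoulli variable plus an independent Gaussian of fixed positive variance satisfies a Poincaré inequality $\mathrm{Var}f\le C\,\mathbb E|\nabla f|^2$ (Bardet et al., 2018). Such inequalities pass to products and to linear images of bounded norm.

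**(F5)** $\mathrm{TV}\{\mathcal N(0,\Omega),\mathcal N(0,\Omega')\}\le C\|\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}\|_F$ (Devroye et al., 2018).

We record a consequence of (F2). Let $X=\sum_pf_p(\pi_{2p-1},\pi_{2p})$ with $0\le f_p\le1$, and let $A=\{X\le a\}$. Give both positions of pair $p$ a weight proportional to $f_p$. This yields

$$d(\pi,A)^2\ge\frac{(X-a)_+^2}{2X}\ge\frac{X-2a}2.$$

Jensen's inequality now gives

$$\mathbb P(X\le\mathbb EX/4)\le e^{-\mathbb EX/64}.\tag{B.1}$$

### B.2 Proof of Theorem 1

**Upper bound.** If $\varepsilon>c\sigma^2$, then (4.1) is trivial for large $C$. Otherwise, condition on $(j_t,i_t)_{t\le m}$, and let $\mathcal J,\mathcal I$ be the unused slots and units. Up to a common translation, $H_m+\sigma\xi$ and $H_{m+1}+\sigma\xi$ have the two laws in the definition of $\delta_\sigma$, with $\Omega=\sigma^2I_s+\sum_{j\in\mathcal J}V_j$. Sum over $m$ and apply Lemma 2. By (F5), replacing the covariance $(1-1/N)\Sigma$ by $\Sigma$ costs at most $C\sqrt s/N$.

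**Lower bound.** Fix $\mathcal L$ and keep only the coordinates in $\mathbb M'=\mathbb M\setminus\{\mathcal L\}$. This cannot increase total variation. Put $r'=r_{\mathbb M'}(\mathcal L)$, so that $r'\ge r_{\mathbb M}(\mathcal L)-3s$.

Draw independent $e_i\sim\mathrm{Bernoulli}(1/3)$. Set $Y_i(\boldsymbol z)=e_i$ if $g_{\mathcal L}(\boldsymbol z)=1$, and $Y_i(\boldsymbol z)=1-e_i$ otherwise. Let $A$ have rows $\omega_jg_{\mathcal L}(\boldsymbol z_j)a_j^\top$, restricted to $\mathbb M'$. These rows sum to zero, and $\|A\|_{\rm op}\le C$. Averaged over the population, $W$ therefore has the law of $A^\top(e-\mathbf1/3)$. Given the population, $\Sigma=S_eA^\top A$, where $S_e$ is the sample variance of $e$.

Let $T$ be the symmetric tensor $1\{\mathcal A\triangle\mathcal B\triangle\mathcal C=\mathcal L\}$ on $\mathbb M'$, so $\|T\|_F^2=r'$. With $\Omega=\frac29A^\top A+I$, define

$$h(w)=T(w,w,w)-3\sum_{\mathcal A,\mathcal B,\mathcal C}T_{\mathcal{ABC}}\Omega_{\mathcal{AB}}w_{\mathcal C}.$$

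The third central moment of $e_i$ is $2/27$, and the $\omega_j$ average to one. Thus

$$\mathbb Eh(W+\xi)=\frac{2r'}{27N^{3/2}}\sum_j\omega_j^3\ge\frac{2r'}{27\sqrt N}.\tag{B.2}$$

For a small constant $c$, write $\xi$ as $cA^\top\xi_1$ plus an independent Gaussian vector, with $\xi_1$ standard normal. Then (F4) gives a Poincaré inequality for $W+\xi$. The choice of $\Omega$ ensures $\mathbb E\nabla h=0$. Two applications of the inequality give

$$\mathrm{Var}\,h\le C\,\mathbb E|\nabla h|^2\le C\,\mathbb E\|\nabla^2h\|_F^2\le Cr'.\tag{B.3}$$

Now evaluate $h$ at $W^\circ+\xi$, given the population. Its mean is zero, and

$$|\mathbb E\nabla h|^2\le9r'\|\Sigma+I-\Omega\|_F^2\le Cr's(S_e-2/9)^2.$$

Since $\mathbb E(S_e-2/9)^2\le C/N$, the Gaussian Poincaré inequality again bounds the averaged variance by $Cr'$.

Suppose a statistic has variances $v_1,v_2$ under two laws, and its means differ by $b$. Center it at the midpoint of the means and apply Cauchy–Schwarz. This gives $\mathrm{TV}\ge b^2/\{b^2+2(v_1+v_2)\}$. By convexity of total variation,

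$$\mathbb E_e\Delta(1)\ge\frac{r'}{r'+CN}.\tag{B.4}$$

Choosing $\mathcal L$ to attain $r$ proves (ii).

**The equivalence.** By (2.1), $s\le(rN)^{1/3}$. If $r\ge cN$ along a subsequence, then $s=o(r)$ there, and (ii) is bounded away from zero. If $r=o(N)$, take $\sigma=(r/N)^{1/12}\ge\varepsilon^{1/12}$. Both terms of (4.1) vanish, because $\varepsilon=o(N^{-1/3})$. □

### B.3 Proof of Theorem 2

The idea is to let the randomization supply its own Gaussian noise. Throughout, $N$ is large and $\sigma=\sigma_N$.

#### Almost integer polynomials

**Lemma 3.** *Let $p$ be a real polynomial of degree at most $D$ on $\{0,1\}^K$. Suppose $\|\langle p\rangle\|_2\le\delta\le2^{-3D/2}/(20\sqrt K)$. Then $\|p-q\|_2\le2\delta$ for some $q$ whose coefficients in the basis $(g_{\mathcal K})$ lie in $2^{-D}\mathbb Z$.*

*Proof.* If $f$ has degree at most $d$, then (F1) gives

$$\|f\|_2^2\le\|\langle f\rangle\|_2^2+2\|f\|_3^3\le\|\langle f\rangle\|_2^2+2\cdot2^{3d/2}\|f\|_2^3.$$

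Consequently,

$$\|f\|_2\le2^{-3d/2}/4\quad\Longrightarrow\quad\|f\|_2\le2\|\langle f\rangle\|_2.\tag{B.5}$$

Let $\partial_k$ take the difference between $z_k=1$ and $z_k=0$, and put $\partial_{\mathcal L}=\prod_{k\in\mathcal L}\partial_k$. The value of $\partial_{\mathcal L}p$ is a signed sum over a subcube. Hence $\|\langle\partial_{\mathcal L}p\rangle\|_2\le2^{|\mathcal L|}\delta$.

We subtract integer multiples of monomials $\prod_{k\in\mathcal L}z_k$ from $p$, which leaves $\langle p\rangle$ unchanged. Working down from $\ell=D$ to $\ell=0$, we arrange that

$$\|\partial_{\mathcal L}p\|_2\le2^{\ell+1}\delta\qquad(|\mathcal L|=\ell).$$

This is automatic at level $D+1$. Suppose it holds at level $\ell+1$, and fix $|\mathcal L|=\ell$. Subtract a multiple of the monomial for $\mathcal L$ so that $f=\partial_{\mathcal L}p$ has mean in $[-1/2,1/2]$. No other derivative of order at least $\ell$ changes.

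The Poincaré inequality on the cube gives

$$\mathrm{Var}f\le\tfrac14\sum_k\|\partial_kf\|_2^2\le K4^{\ell+1}\delta^2.$$

Also $|\mathbb Ef|=\langle\mathbb Ef\rangle\le2^\ell\delta+(\mathrm{Var}f)^{1/2}$. Therefore $\|f\|_2\le5\sqrt K\,2^\ell\delta\le2^{-3(D-\ell)/2}/4$. Since $f$ has degree at most $D-\ell$, (B.5) completes the induction.

Let $q$ be the sum of the subtracted terms. Substituting $z_k=(1+g_{\{k\}})/2$ shows that its coefficients lie in $2^{-D}\mathbb Z$. □

#### Random swaps

Put $n=\lfloor N/4\rfloor$. For $p\le n$, write $(j,l,i,i')=(j_{2p-1},j_{2p},i_{2p-1},i_{2p})$ and $u=Y_i-Y_{i'}$. Define

$$d_p=\tfrac12(x_{ji}+x_{li'}-x_{ji'}-x_{li})=\tfrac12\{u(\boldsymbol z_j)a_j-u(\boldsymbol z_l)a_l\}.$$

Let $\mathcal G$ record the first $2n$ slots and the unordered pair of units for each $p$. It determines each $d_p$ up to sign. Given $\mathcal G$, the first $2n$ terms of $W$ sum to a constant plus $\sum_p\eta_pd_p$, with independent uniform signs $\eta_p$. These signs are independent of the later terms.

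Put

$$\Gamma=\sum_pd_pd_p^\top,\qquad\mathcal E(\theta)=\sum_p\sin^2(d_p\cdot\theta),\qquad\overline{\mathcal E}(\theta)=\mathbb E\,\mathcal E(\theta).$$

Each slot is used at most once. By (A.1) and (F1), for real or complex $\theta$,

$$|d_p|^2\le C\varepsilon,\qquad\Gamma\preceq CI_s,\qquad\sum_p|d_p\cdot\theta|^3\le C(8^D/N)^{1/2}|\theta|^3.\tag{B.6}$$

**Lemma 4.** *There is a constant $c_*\in(0,1)$ such that, with probability at least $1-N^{-2}$,*

$$\Gamma\succeq c_*I_s,\qquad\mathcal E(\theta)\ge\overline{\mathcal E}(\theta)/16-Cs\log N\quad\text{for all }|\theta|\le N^2.$$

*Proof.* Apply (B.1) first to $\mathbb E\{\mathcal E(\theta)\mid\text{slots}\}$, and then to $\mathcal E(\theta)$ given the slots. This gives

$$\mathbb P\{\mathcal E(\theta)\le\overline{\mathcal E}(\theta)/16\}\le2e^{-\overline{\mathcal E}(\theta)/256}.$$

Both $\mathcal E$ and $\overline{\mathcal E}$ are $CN$-Lipschitz. The ball of radius $N^2$ has a $1/N$-net of size at most $(3N^3)^s$. A union bound over the net points with $\overline{\mathcal E}\ge Cs\log N$ proves the second assertion.

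Double centering gives $\mathbb E(d_p\cdot\theta)^2=\theta^\top\Sigma\theta/(N-1)$. Use $\sin^2t\ge t^2-|t|^3$, Condition 3 and (B.6). For a small constant $c_1$, they give $\overline{\mathcal E}(\theta)\ge c|\theta|^2$ on the sphere $|\theta|=c_1(N/8^D)^{1/2}$. On this sphere, $s\log N=o(|\theta|^2)$ by (4.2). Hence $\theta^\top\Gamma\theta\ge\mathcal E(\theta)\ge c_*|\theta|^2$. □

The next lemma locates the frequencies that the swaps do not damp.

**Lemma 5.** *Fix $C_1$. The set $\{\theta:\overline{\mathcal E}(\theta)\le C_1s\log N\}$ lies within distance $R_0=C\sqrt s\log N$ of a union of at most $N^{C\log N}$ translates of lattices $\lambda\mathbb Z^s$, each with $\lambda\ge c2^{-D}\sqrt N$.*

*Proof.* Put $t_\theta(\boldsymbol z)=g(\boldsymbol z)\cdot\theta/(2\pi\sqrt N)$. For a pair of units with difference $u$, let

$$e_u(\theta)=\min_{b\in[0,1)}\|\langle ut_\theta-b\rangle\|_2^2.$$

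Since $\sin^2(\pi t)\ge4\langle t\rangle^2$, conditioning on the second slot gives $\overline{\mathcal E}(\theta)\ge cN\,\mathbb E_ue_u(\theta)$. On the stated set, therefore, $\mathbb E_ue_u(\theta)\le C\varepsilon\log N$.

*Integer outcomes.* Conditions 2 and 3 give $\mathbb P_u\{u(\boldsymbol z)\ne0\}\ge c$ for every arm. Draw $k=\lceil C\log N\rceil$ pairs independently. A union bound and Markov's inequality show that some list $u_1,\dots,u_k$ has two properties. Every arm has some $u_a(\boldsymbol z)\ne0$, and $\sum_ae_{u_a}(\theta)\le C\varepsilon(\log N)^2$.

Classify $\theta$ by such a list and by its $k$ minimizers $b$, rounded to multiples of $1/N$ modulo one. There are at most $N^{3k}$ classes. If $\theta,\theta'$ share a class, then

$$\sum_a\|\langle u_at_{\theta-\theta'}\rangle\|_2^2\le C\varepsilon(\log N)^2.$$

Every nonzero $u_a(\boldsymbol z)$ divides $M=\lfloor2B\rfloor!$. It follows that

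$$\|\langle Mt_{\theta-\theta'}\rangle\|_2^2\le C\varepsilon(\log N)^2.\tag{B.7}$$

*Constant effects.* Now $u$ is a number, and $\mathbb P(|u|\ge c)\ge c$. Some pair has $|u|\ge c$ and $e_u(\theta)\le C\varepsilon\log N$. The same classification with $k=1$ gives (B.7), with $M=|u|$.

In both cases $M$ depends only on the class, and $c\le M\le C$. Since $K\le\log_2N$, condition (4.2) allows us to apply Lemma 3 to (B.7). By Parseval's identity, $\theta-\theta'$ is within $C\sqrt s\log N$ of $\lambda\mathbb Z^s$, where $\lambda=2\pi2^{-D}\sqrt N/M$. Choose one representative from each class. □

#### The swaps are nearly Gaussian

**Lemma 6.** *Put $\kappa=(N\varepsilon^3)^{1/2}\le(r/N)^{1/2}$. Given $\mathcal G$, on the event of Lemma 4,*

$$\mathrm{TV}\Bigl\{\sum_p\eta_pd_p+\sigma\xi,\ \mathcal N(0,\Gamma+\sigma^2I_s)\Bigr\}\le C\sqrt\kappa.$$

*Proof.* Let $\Omega=\Gamma+\sigma^2I_s$, and let $\chi^2$ be the chi-squared divergence of the first law from the second. Write $\zeta=\mu+\mathrm i\theta$ and $w_p=d_p\cdot\zeta$. By (A.2) and a change of variables, $1+\chi^2$ is the total mass of the finite measure

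$$\nu(d\zeta)=\frac{\det\Omega}{\pi^s}\,e^{-\sigma^2|\zeta|^2}\prod_p\varrho(w_p)\,d\zeta,$$

where

$$\varrho(a+\mathrm ib)=|\cosh(a+\mathrm ib)|^2e^{-2a^2}=\tfrac12(\cosh2a+\cos2b)e^{-2a^2}.$$

Using $|\cosh(a+\mathrm ib)|^2=\cosh^2a-\sin^2b$ and $\cosh^2a\le e^{a^2}$, we obtain

$$\varrho(a+\mathrm ib)\le\exp(-a^2-e^{-a^2}\sin^2b)\le\exp\{-(a^2+\sin^2b)/2\}.\tag{B.8}$$

Put $R=c_0(N/8^D)^{1/2}$, with a small constant $c_0$ chosen in Step 3. By (4.2), $s(\log N)^3=o(R^2)$. We cover $\mathbb C^s$ by three regions.

**Step 1: the damped region.** Suppose that $|\mu|>R$, or $|\theta|>N^2$, or $\mathcal E(\theta)\ge6s\log N$. By (B.8), $\Gamma\succeq c_*I_s$ and $\sigma^2\ge1/N$,

$$e^{-\sigma^2|\zeta|^2/2}\prod_p\varrho(w_p)\le N^{-3s}.$$

This region has mass at most $(C/\sigma^2)^sN^{-3s}\le1/N$.

**Step 2: the other frequencies with $|\theta|>R$.** By Lemmas 4 and 5, these lie in balls of radius $R_0\le R/4$. The centers $\theta_0$ belong to the translated lattices and satisfy $|\theta_0|\ge3R/4$.

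For fixed $\mu$, the function $\theta\mapsto\prod_p\varrho(w_p)$ is nonnegative. It is also a combination of complex exponentials with nonnegative coefficients. Its integral against $e^{-\sigma^2|\theta-\theta_0|^2}$ is therefore largest when $\theta_0=0$.

On the ball around $\theta_0$, we have $|\theta|^2-|\theta-\theta_0|^2\ge|\theta_0|^2/3$. Consequently,

$$\nu\{|\theta-\theta_0|\le R_0\}\le e^{-\sigma^2|\theta_0|^2/3}\,\nu(\mathbb C^s)\le e^{-\sigma^2R^2/12}\,e^{-\sigma^2|\theta_0|^2/6}\,\nu(\mathbb C^s).$$

By Poisson summation, the sum of $e^{-\sigma^2|\theta_0|^2/6}$ over a translate of $\lambda\mathbb Z^s$ is at most

$$\Bigl(\sum_{k\in\mathbb Z}e^{-\sigma^2\lambda^2k^2/6}\Bigr)^s\le2,$$

because $\sigma^2\lambda^2\ge c(\log N)^3$. Also $\sigma^2R^2=c_0^2(\log N)^3$. The mass of this region is thus at most

$$2N^{C\log N}e^{-\sigma^2R^2/12}\,\nu(\mathbb C^s)\le\nu(\mathbb C^s)/N.$$

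**Step 3: the central region** $\mathcal D_0=\{|\mu|\le R,\ |\theta|\le R\}$. The function $-\log\varrho(w)$ is nonnegative and even. It is smooth for $|w|\le1$, with Hessian $2I$ at zero. Multiply it by a smooth radial cutoff, with values in $[0,1]$, that equals one for $|w|\le1/2$ and zero for $|w|\ge1$. The resulting function $\psi$ satisfies $\varrho\le e^{-\psi}$ and $\nabla^2\psi(w)\succeq(2-C|w|)I$ everywhere.

Let $\Psi(\zeta)=\sigma^2|\zeta|^2+\sum_p\psi(w_p)$. By Hölder's inequality and (B.6), its second derivative in a direction $h\in\mathbb C^s$ is at least

$$2\sum_p|d_p\cdot h|^2-C\sum_p|w_p|\,|d_p\cdot h|^2\ge\{2c_*-C(8^D/N)^{1/2}|\zeta|\}\,|h|^2.$$

Choose $c_0$ so that this is at least $c_*|h|^2$ on $\mathcal D_0$.

The probability measure proportional to $e^{-\Psi}$ on $\mathcal D_0$ is symmetric. By (F3), it satisfies $\mathbb E\sum_p|w_p|^6\le CN\varepsilon^3=C\kappa^2$. It therefore gives probability at least $1-C\kappa$ to the convex set

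$$\mathcal D_1=\Bigl\{\zeta:\sum_p|w_p|^6\le\kappa\Bigr\}.$$

On $\mathcal D_1$ we have $\varrho(w_p)=e^{-\psi(w_p)}$ for all $p$. Hence $\nu(\mathcal D_0)\le\nu(\mathcal D_1)/(1-C\kappa)$.

Let $\gamma$ be the Gaussian probability measure with density $\pi^{-s}\det\Omega\,e^{-\mu^\top\Omega\mu-\theta^\top\Omega\theta}$. On $\mathcal D_1$,

$$\frac{d\nu}{d\gamma}=e^{2\operatorname{Re}F},\qquad F(\zeta)=\sum_p\{\log\cosh w_p-w_p^2/2\}.$$

The function $F$ is holomorphic and vanishes at zero. Both $\gamma$ and $\mathcal D_1$ are invariant under multiplication by complex numbers of modulus one. Thus $F$ has mean zero under $\gamma(\cdot\mid\mathcal D_1)$. Moreover,

$$|F'(\zeta)h|\le\Bigl(\sum_p|\tanh w_p-w_p|^2\Bigr)^{1/2}\Bigl(\sum_p|d_p\cdot h|^2\Bigr)^{1/2}\le C\sqrt\kappa\,|h|.$$

By (F3), $\nu(\mathcal D_1)\le e^{C\kappa}$.

Combining the three regions gives

$$1+\chi^2\le\frac1N+\frac{1+\chi^2}N+\frac{e^{C\kappa}}{1-C\kappa}.$$

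Since $1/N\le\kappa\to0$, we have $\chi^2\le C\kappa$. Finally, $\mathrm{TV}\le\sqrt{\chi^2}/2$. □

#### Completion of the proof

We compare $H_0+\sigma\xi$ with $H_N+\sigma\xi$ in two stages. Both use Lemma 2 at the constant level $\sigma_*^2=c_*/4$.

**Steps $m<2n$.** Form $\Gamma'$ from the last $2n$ positions in the same way as $\Gamma$. By Lemma 4 and Markov's inequality, $\mathbb P(\Gamma'\succeq c_*I_s\mid\text{slots})\ge1/2$, except with probability $2N^{-2}$. Outside that exceptional event,

$$\frac{c_*}2I_s\preceq\mathbb E(\Gamma'\mid\text{slots})\preceq2\sum_{t>N-2n}V_{j_t}.$$

The second inequality follows by applying Cauchy–Schwarz to the four terms defining $d_p$.

Given $(j_t,i_t)_{t\le m}$, the covariance of $H_m$ is therefore at least $\sigma_*^2I_s$, except with probability $2N^{-2}$. Step $m$ costs at most $\mathbb E\delta_{\sigma_*}(\mathcal J_{N-m},\mathcal I_{N-m})+2N^{-2}$.

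**Steps $m\ge2n$.** Condition on $\mathcal G$ and work on the event of Lemma 4. In both $H_{2n}+\sigma\xi$ and $H_N+\sigma\xi$, replace $\sum_p\eta_pd_p+\sigma\xi$ by the Gaussian vector of Lemma 6. This costs $C\sqrt\kappa$. That vector has covariance at least $c_*I_s$ and is conditionally independent of the later terms. Each remaining step thus costs at most $\mathbb E\delta_{\sigma_*}(\mathcal J_{N-m},\mathcal I_{N-m})$.

Lemma 2, (F5) and (2.1) now give

$$\Delta(\sigma_N)\le C\{\sqrt{r/N}+\sqrt\varepsilon\log N+\sqrt\kappa+1/N\}\le C(r/N)^{1/4}.$$

Couple $W+\sigma_N\xi$ and $W^\circ+\sigma_N\xi'$ maximally, and recover their summands from the conditional laws. When the two sums agree, $|W-W^\circ|\le\sigma_N(|\xi|+|\xi'|)=O_{\mathbb P}(\sigma_N\sqrt s)$. □

### B.4 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Fix $k\in\mathcal L$, and fix the parts $\mathcal A',\mathcal B',\mathcal C'$ of a triple outside $k$. Put $a_0=1\{\mathcal A'\in\mathbb M\}$ and $a_1=1\{\mathcal A'\cup\{k\}\in\mathbb M\}$. Define $b_0,b_1,c_0,c_1$ similarly.

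The number of completions that use $k$ an even number of times exceeds the number that use it an odd number of times by

$$(a_0-a_1)(b_0-b_1)(c_0-c_1)\ge0.$$

Summing over $\mathcal A'\triangle\mathcal B'\triangle\mathcal C'=\mathcal L\setminus\{k\}$ gives $r_{\mathbb M}(\mathcal L)\le r_{\mathbb M}(\mathcal L\setminus\{k\})$. Iterate. □

*Proof of Corollary 1.* Let $T_D=r_{\mathbb M\cup\{\varnothing\}}(\varnothing)$, and let $\phi(\rho)$ be the left side of (4.3). This function is strictly increasing on $[0,1/2]$.

In a triple with empty symmetric difference, each factor belongs to none of the sets or to exactly two. Hence, for $2\le D\le K/2$ and $d=\lfloor D/2\rfloor$,

$$\frac{K!}{(d!)^3(K-3d)!}\le r_{\mathbb M}(\varnothing)\le r\le T_D\le\sum_{k\le3D/2}\binom Kk3^k.$$

The third inequality uses Lemma 1. The upper bounds also hold for $D=1$. By Stirling's formula, both ends equal $2^{K\{\phi(\rho)+o(1)\}}$. Also $N=2^{K\{1+o(1)\}}$.

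If $\rho<\rho^\star$, it follows that $r=o(N)$. Moreover,

$$8^Ds=2^{K\{3\rho+h_2(\rho)+o(1)\}},\qquad3\rho^\star+h_2(\rho^\star)<0.93.$$

This proves (4.2).

If $\rho>\rho^\star$, then $r_{\mathbb M}(\varnothing)/N\to\infty$. For $D>K/2$, this follows by monotonicity in $D$. Apply (B.4) with $\mathcal L=\varnothing$. The random population has no treatment effects and satisfies Conditions 2–4 with probability tending to one. Some such sequence of populations therefore has $\Delta(1)\to1$.

Under any coupling, $\Delta(1)\le\mathbb E\{2\Phi(|W-W^\circ|/2)-1\}$, where $\Phi$ is the standard normal distribution function. Thus $|W-W^\circ|\to\infty$ in probability. □

### B.5 Proof of Theorem 3

**(i)** The estimator $\widehat v$ is unbiased for $v$. Swapping two units changes it by at most $C/N$. The martingale that reveals the assignment slot by slot thus has increments bounded by $C/N$. Hence $\mathbb E|\widehat v-v|\le C/\sqrt N$.

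Put $b=(Ns)^{-1/4}$ and $v'=v+\sigma_N^2+b\xi_0$. Conditioning on the assignment gives

$$\mathrm{TV}\{(\widetilde\tau,\widetilde v),(\widetilde\tau,v')\}\le\mathbb E|\widehat v-v|/b\le C\varepsilon^{1/4}\to0.$$

The variable $v'$ is independent of $\widetilde\tau$ and exceeds $v/2$ with probability tending to one. Replacing $\widetilde\tau$ by $\mathcal N\{\tau,(\Sigma+\sigma_N^2I_s)/N\}$ costs $\Delta(\sigma_N)\to0$. Finally,

$$\|\Sigma+\sigma_N^2I_s-v'I_s\|_F\le o(1)+\varepsilon^{1/4}|\xi_0|.$$

By (F5), the conditional law given $v'$ can be replaced by $\mathcal N(\tau,v'I_s/N)$ at average cost $o(1)$. Under this law, the coverage is at least $1-\alpha$.

**(ii)** Use the random population of Section B.2 with $\mathcal L=\varnothing$. Then $\tau=0$ and $A^\top A=I_s$. Since $\varnothing\notin\mathbb M$, the tensor $T$ vanishes whenever two indices coincide. Thus $h(w)=T(w,w,w)$ is multilinear in the coordinates of $w$.

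Put $X=W+\sigma\xi$. The quantities $h(X)$ and $\nabla h(X)$ are conditional expectations of their versions at noise level one. By (B.2), (B.3) and Jensen's inequality,

$$T(X,X,X)=\frac{2r'}{27\sqrt N}+O_{\mathbb P}(\sqrt{r'}),\qquad\mathbb E|T(X,X,\cdot)|^2\le Cr'.$$

Direct calculation shows that $T(X,\xi',\cdot)$, $T(\xi',\xi',\cdot)$, $T(X,X,\xi')$, $T(X,\xi',\xi')$ and $T(\xi',\xi',\xi')$ all have second moment $O(r')$.

Write $X^\pm=X\pm\sqrt{v'}\xi'$. Then $N\theta=T(X^+,X^+,\cdot)$. Since $v'$ is bounded, expansion gives

$$|N\theta|=O_{\mathbb P}(\sqrt{r'}),\qquad N\theta\cdot X^-=\frac{2r'}{27\sqrt N}+O_{\mathbb P}(\sqrt{r'}).$$

Here $r'=r_{\mathbb M}(\varnothing)$, so $r'/N\to\infty$. The interval (5.1) therefore excludes its target, zero, with probability tending to one. This holds on average over the populations, and hence for some sequence of them. □
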